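# On the price of converting linear estimates into polyhedral ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bekri, Juditsky and Nemirovski [1] showed that the semidefinite programs used to design linear and polyhedral estimates on ellitopes are equivalent within a factor 2. Yet the risk bound of the polyhedral estimate carries an extra factor $\sqrt{\ln m}$, where $m$ is the dimension of the observation, and it requires sub-Gaussian noise. We determine the true cost of passing from a linear estimate to a polyhedral one. We show that (a) a randomly rotated $m\times m$ contrast matrix loses only an absolute constant, even when the noise has merely finite variance, and (b) the best deterministic contrast with $M\ge m$ columns loses, in the worst case, a factor of exact order $1+\sqrt{\ln m/\ln(2M/m)}$ under Gaussian noise and $1+\sqrt{m/\ln(2M/m)}$ under finite variance noise. Result (a) rests on a geometric fact: after a random rotation, minimizing the uniform norm over a convex set also minimizes the Euclidean norm, within an absolute constant factor.

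## 1 Introduction

Suppose we observe
$$\omega=Ax+\sigma\xi\in\mathbf R^m,\tag{1}$$
where $x$ is an unknown point of a given convex compact set $\mathcal X\subset\mathbf R^n$ and $\xi$ is zero mean noise. We want to estimate $w=Bx\in\mathbf R^\nu$. A *linear estimate* has the form $G^T\omega$. The *polyhedral estimate* with *contrast matrix* $H\in\mathbf R^{m\times M}$ is
$$\widehat w^H(\omega)=B\widehat x,\qquad \widehat x\in\mathop{\rm Argmin}_{u\in\mathcal X}\|H^T(\omega-Au)\|_\infty .\tag{2}$$

When $\mathcal X$ and the unit ball of the norm conjugate to the loss are ellitopes, nearly minimax estimates of both types can be designed by semidefinite programming [7, 8, 9]. It was observed in [1, Section 2.3] that the two design problems reduce to each other. The guarantees for the two *estimates* still differ. The linear one has a risk bound $\mathfrak r^*$ under any noise with covariance $\preceq I_m$. The best known bound on the $\epsilon$-risk of the polyhedral one is $O(1)\sqrt{\ln(2m/\epsilon)}\,\mathfrak r^*$, under sub-Gaussian noise. The logarithm comes from a union bound over the columns of $H$, and it persists in the later work [2, 10, 11].

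We ask whether this loss is unavoidable. The table gives the answer. It shows the order of the worst-case ratio of the actual risk of the best polyhedral estimate to $\mathfrak r^*$.

| Contrast | Gaussian or sub-Gaussian noise | Finite variance noise |
|---|---|---|
| random, $m$ columns | $1$ | $1$ |
| deterministic, $M\ge m$ columns | $1+\sqrt{\ln m/\ln(2M/m)}$ | $1+\sqrt{m/\ln(2M/m)}$ |

Thus the logarithm can be removed, either by randomizing the contrast or by *adding* columns to it. No deterministic contrast with $O(m)$ columns removes it in general. To the best of our knowledge, these are the first dimension-free risk bounds for polyhedral estimates on general ellitopes, and the first lower bounds on their actual risk, beyond the minimax one, that hold for all contrasts of a given size.

Randomized procedures for building contrasts appear in [9, Lemma 5.6] and [10, Proposition 2]. There, randomization serves to find one matrix to which the union bound is then applied. Our analysis is closer to that of sketched least squares [13], but it cannot rely on an embedding, since $\ell_2^m$ does not embed in $\ell_\infty^m$ with bounded distortion. We use Schechtman's deviation inequality [14], and one half of our argument is akin to Kashin's representation of vectors (see [12]). Uniform norm fitting with random design is studied in [17] for bounded noise, a rather different regime. Our deterministic construction borrows blocks of logarithmic length from block thresholding [3], and the lower bound uses a volume estimate due to Gluskin [5] and Carl and Pajor [4].

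Section 2 fixes the setting and recalls the design problems. Random contrasts are treated in Section 3 and deterministic ones in Section 4. The proofs are collected in the appendix. Throughout, $O(1)$ and $c$ denote positive absolute constants which may change from line to line.

## 2 Linear and polyhedral estimates

### 2.1 Estimation problem

We consider two families of distributions of $\xi$ in (1):

- $\mathcal P_2$: those with $\mathbf E\xi=0$ and $\mathbf E\xi\xi^T\preceq I_m$;
- $\mathcal P_{\rm sg}\subset\mathcal P_2$: those with $\mathbf Ee^{t^T\xi}\le e^{\|t\|_2^2/2}$ for all $t$.

Given a norm $\|\cdot\|$ on $\mathbf R^\nu$ and a family $\mathcal P$, we put
$${\rm Risk}_{\mathcal P}[\widehat w]=\sup_{x\in\mathcal X,\,P\in\mathcal P}\mathbf E_{\xi\sim P}\|\widehat w(Ax+\sigma\xi)-Bx\|.$$
The $\epsilon$-risk is defined in the same way, with the $(1-\epsilon)$-quantile in place of the expectation. If (2) has several minimizers, the worst one counts. A random contrast is drawn independently of $\xi$, and the expectation or quantile is then taken over both $H$ and $\xi$.

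Unless stated otherwise, $\mathcal X$ and the unit ball $\mathcal B_*$ of the conjugate norm are *basic ellitopes*:
$$\mathcal X=\{x:\exists t\in\mathcal T:\ x^TT_kx\le t_k,\ k\le K\},\qquad \mathcal B_*=\{y:\exists s\in\mathcal S:\ y^TS_\ell y\le s_\ell,\ \ell\le L\}.$$
The matrices $T_k$, and likewise $S_\ell$, are positive semidefinite with positive definite sum. The sets $\mathcal T\subset\mathbf R^K_+$ and $\mathcal S\subset\mathbf R^L_+$ are convex, compact and monotone, with nonempty interiors. Every origin-symmetric polytope with nonempty interior is a basic ellitope. We write $\phi_Z$ for the support function of a set $Z$.

### 2.2 The estimates

Let $\Lambda=\sum_\ell\lambda_\ell S_\ell$ and $\Xi=\sum_k\mu_kT_k$. The design problems for the linear and the polyhedral estimate are, respectively,
$$\mathfrak r^*=\min_{G,\Theta,\lambda\ge0,\mu\ge0}\left\{\phi_{\mathcal S}(\lambda)+\phi_{\mathcal T}(\mu)+\sigma^2{\rm Tr}\,\Theta:\ \begin{bmatrix}\Lambda&\frac12(B-G^TA)&\frac12G^T\\ \frac12(B-G^TA)^T&\Xi&0\\ \frac12G&0&\Theta\end{bmatrix}\succeq0\right\},\tag{3}$$
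$$\mathfrak s_\chi=\min_{\Theta\succeq0,\lambda\ge0,\mu\ge0}\left\{\phi_{\mathcal S}(\lambda)+\phi_{\mathcal T}(\mu)+\sigma^2\chi^2{\rm Tr}\,\Theta:\ \begin{bmatrix}\Lambda&\frac12B\\ \frac12B^T&A^T\Theta A+\Xi\end{bmatrix}\succeq0\right\}.\tag{4}$$
The following facts can be found in [1, Section 2] and [9].

- The linear estimate given by (3) has ${\rm Risk}_{\mathcal P_2}\le\mathfrak r^*$. Moreover, $\mathfrak r^*\le O(1)\sqrt{\ln(K+1)\ln(L+1)}\,{\rm RiskOpt}$, where ${\rm RiskOpt}$ is the minimax risk under $\xi\sim\mathcal N(0,I_m)$.
- One has $\mathfrak s_1\le\mathfrak r^*\le2\mathfrak s_1$.
- The *standard contrast* is a multiple of the matrix of eigenvectors of an optimal $\Theta$ in (4) with $\chi=\sqrt{2\ln(2m/\epsilon)}$. Its $\epsilon$-risk over $\mathcal P_{\rm sg}$ is at most $2\mathfrak s_\chi$, which is at most $2\chi\mathfrak r^*$ by rescaling the variables.

From now on, $(\lambda,\mu,\Theta)$ is an optimal solution to (4) with $\chi=1$. We use it only through the following form of the usual error bound.

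**Lemma 2.1.** *If $z\in2\mathcal X$, $\theta\ge0$ and $\|\Theta^{1/2}Az\|_2\le\theta\sigma\sqrt{{\rm Tr}\,\Theta}$, then $\|Bz\|\le(2+\theta)\mathfrak r^*$.*

We speak of *direct observations* when $A=B=I_m$, $\sigma=1$ and $\|\cdot\|=\|\cdot\|_2$. In this case $\mathfrak r^*\le\sqrt m$ for every $\mathcal X$: take $G=I_m$, $\mu=0$, $\lambda=\sqrt m/2$ and $\Theta=I_m/(2\sqrt m)$ in (3).

### 2.3 Illustration

The standard contrast really does lose $\sqrt{\ln m}$, already on an ellipsoid. Consider direct Gaussian observations with $m=2k$ and
$$\mathcal X=\{[x';x'']\in\mathbf R^k\times\mathbf R^k:\ \|x'\|_2^2/(k\ln k)+\|x''\|_2^2\le1\}.$$
By sign symmetry, (4) has an optimal solution with diagonal $\Theta$, so that $H\propto I_m$ is a standard contrast.

Let $\omega\notin\mathcal X$, and let $t$ be the $\|\cdot\|_\infty$-distance from $\omega$ to $\mathcal X$. The cube of radius $t$ centered at $\omega$ meets $\mathcal X$ but not its interior. Hence $\widehat x$ minimizes the quadratic form defining $\mathcal X$ over this cube; that is, $\widehat x$ is $\omega$ soft-thresholded at level $t$.

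Now let $x=\sqrt{\ln k}\,[1;\dots;1;0;\dots;0]$, with $k$ ones. With probability tending to 1 we have $t\ge\|\xi''\|_\infty-1\ge\sqrt{\ln k}$, and at least $k/3$ entries of $\xi'$ lie in $[-\sqrt{\ln k},0]$. The corresponding entries of $\widehat x$ vanish. The error is thus at least $\sqrt{(k/3)\ln k}$, while $\mathfrak r^*\le\sqrt{2k}$.

## 3 From linear to polyhedral estimate by a random rotation

### 3.1 Uniform fitting after a rotation

A *random rotation* is a matrix drawn from the Haar distribution on the orthogonal group.

**Proposition 3.1.** *There is an absolute constant $C$ with the following property. Let $V\subset\mathbf R^m$ be nonempty, closed and convex, and let $U$ be a random rotation of $\mathbf R^m$. With probability at least $1-m^{-2}$, for all $v\in V$ and $\alpha\ge1$,*
$$\|Uv\|_\infty\le\alpha\min_{u\in V}\|Uu\|_\infty\quad\Longrightarrow\quad\|v\|_2\le C\alpha\min_{u\in V}\|u\|_2.\tag{5}$$

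With $\sqrt m$ in place of $C$, (5) holds for every orthogonal $U$. Consequently,
$$\mathbf E\max\Big\{\|v\|_2:\ v\in\mathop{\rm Argmin}_{u\in V}\|Uu\|_\infty\Big\}\le(C+1)\min_{u\in V}\|u\|_2.\tag{6}$$

**Remarks.**

- Let $\|v_0\|_2=1$. The minimum of $\|U\cdot\|_\infty$ is about $\sqrt{2\ln m/m}$ over $V=\{v_0\}$, and about $\sqrt{\pi/(2m)}$ over the hyperplane $V=\{v:v_0^Tv=1\}$. So the logarithm may or may not be present in the optimal value. The proof shows that one parameter of $V$ governs both this value and the ratios $\|Uv\|_\infty/\|v\|_2$ on $V$, and that it cancels.
- Convexity is essential. If $V$ is the union of $\{v_0\}$ and the sphere of radius $\sqrt{\ln m}$ centered at the origin, then with probability tending to 1 the minimizers lie on the sphere.

### 3.2 Risk bounds

**Proposition 3.2.** *Let $H=\Theta^{1/2}U^T$, where $U$ is a random rotation of $\mathbf R^m$.*

*(i) One has ${\rm Risk}_{\mathcal P_2}[\widehat w^H]\le O(1)\mathfrak r^*$. In particular,*
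$${\rm Risk}_{\mathcal P_2}[\widehat w^H]\le O(1)\sqrt{\ln(K+1)\ln(L+1)}\,{\rm RiskOpt}.$$

*(ii) For $2m^{-2}\le\epsilon<1$, the $\epsilon$-risk of $\widehat w^H$ over $\mathcal P_{\rm sg}$ is at most $O(1)\sqrt{\ln(2/\epsilon)}\,\mathfrak r^*$.*

For $\epsilon<2m^{-2}$, the standard contrast already satisfies the bound in (ii).

When the loss is Euclidean, neither ellitopes nor design problems are needed. It suffices to rotate the matrix of the linear estimate itself.

**Proposition 3.3.** *Let $\mathcal X$ be any nonempty convex compact set, let $\|\cdot\|=\|\cdot\|_2$, and let $\mathcal P$ be any family of zero mean distributions. Given an affine estimate $\widehat w(\omega)=G^T\omega+w_0$, put $H=GU^T$, where $U$ is a random rotation of $\mathbf R^\nu$. Then*
$${\rm Risk}_{\mathcal P}[\widehat w^H]\le O(1)\,{\rm Risk}_{\mathcal P}[\widehat w].$$

**Remarks.**

- The contrast in Proposition 3.2 has the same size as the standard one, and $\Theta$ can be computed by the first order method of [1]. By (5), it is enough to solve (2) within a constant factor in the objective.
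- The usual analysis bounds $\|Bz\|$ over all $z\in2\mathcal X$ for which $\|H^TAz\|_\infty$ is at most twice a quantile of $\sigma\|H^T\xi\|_\infty$. It cannot detect the improvement. For direct Gaussian observations and a large ball $\mathcal X$, it gives order $\sqrt{m\ln m}$ for every orthogonal $H$.

## 4 Deterministic contrasts

In Proposition 3.2 the signal is fixed before the contrast is drawn. We now show that, in general, no single matrix of that size serves all signals.

### 4.1 The exact price

For $M\ge m\ge2$, put
$$\Gamma_{\mathcal P_{\rm sg}}=\max\Bigg[1,\sqrt{\frac{\ln m}{\ln(2M/m)}}\Bigg],\qquad \Gamma_{\mathcal P_2}=\max\Bigg[1,\sqrt{\frac{m}{\ln(2M/m)}}\Bigg].$$

**Proposition 4.1.** *Let $M\ge m\ge2$, and let $\mathcal P$ be $\mathcal P_{\rm sg}$ or $\mathcal P_2$.*

*(i) For every problem of Section 2.1, one can build from $\Theta$ a deterministic $H\in\mathbf R^{m\times M}$ with ${\rm Risk}_{\mathcal P}[\widehat w^H]\le O(1)\Gamma_{\mathcal P}\,\mathfrak r^*$.*

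*(ii) There is an origin-symmetric polytope $\mathcal X\subset\mathbf R^m$ with nonempty interior such that, for direct observations, every $H\in\mathbf R^{m\times M}$ satisfies*
$${\rm Risk}_{\mathcal P}[\widehat w^H]\ge c\,\Gamma_{\mathcal P}\sqrt m\ge c\,\Gamma_{\mathcal P}\,\mathfrak r^*.$$
*For $\mathcal P=\mathcal P_{\rm sg}$, this holds already with $\xi\sim\mathcal N(0,I_m)$. If ${\rm Rank}\,H\ge3$, it holds for every rule of selecting a minimizer in (2).*

No normalization is imposed on the columns of $H$. The last claim needs some restriction on $H$, since for $H=0$ every point of $\mathcal X$ is a minimizer.

### 4.2 A universal polytope

The signal set in (ii) is chosen before the contrast, so it must contain a bad place for each $H$. Two extra coordinates allow one polytope to reproduce all local shapes.

**Lemma 4.1.** *Let $\rho>0$, $\delta\in(0,1]$ and $\Delta=[-\rho,\rho]^2$. There is an origin-symmetric polytope $\mathcal X\subset\mathbf R^d\times\mathbf R^2$ with nonempty interior and the following property. For every nonempty convex compact set $S\subset\{y\in\mathbf R^d:\|y\|_2\le\rho\}$ there is $e\in\mathbf R^2$ such that*

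*(a) $S\times(e+\Delta)\subset\mathcal X$;*

*(b) if $[y;f]\in\mathcal X$ and $f\in e+\Delta$, then $y$ is within Euclidean distance $\delta$ of $S$.*

**Remarks.**

- By Proposition 4.1, deterministic contrasts match $\mathfrak r^*$ within a constant on all problems if and only if $M\ge m^{1+\Omega(1)}$ for sub-Gaussian noise, and $M\ge e^{\Omega(m)}$ for finite variance noise.
- The polytope of Lemma 4.1 has a very large diameter and very many facets. We do not know whether deterministic $m\times m$ contrasts do better on ellitopes with few constraints or of moderate size.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.1

Let $u\in\mathcal B_*$ and $\beta=2+\theta$. Evaluating the matrix inequality in (4) at $[\beta^{1/2}u;-\beta^{-1/2}z]$ gives
$$u^TBz\le\beta\phi_{\mathcal S}(\lambda)+\beta^{-1}\big[4\phi_{\mathcal T}(\mu)+\theta^2\sigma^2{\rm Tr}\,\Theta\big]\le\beta\mathfrak s_1\le\beta\mathfrak r^*.\qquad\square$$

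### A.2 Proof of Proposition 3.1

We may assume that $m\ge3$. Let $g\sim\mathcal N(0,I_m)$, and let ${\rm W}(T)=\mathbf E\sup_{t\in T}g^Tt$ be the Gaussian width of a set $T$.

We use Talagrand's comparison theorem [16, Theorems 8.5.5 and 8.6.1] in the following form. Suppose a process $(Z_t)_{t\in T}$ satisfies ${\rm Prob}\{|Z_t-Z_{t'}|>r\|t-t'\|_2\}\le2e^{-cr^2}$ for all $t,t'\in T$ and $r>0$. Then, with probability at least $1-2e^{-u^2}$,
$$\sup_{t,t'\in T}|Z_t-Z_{t'}|\le O(1)[{\rm W}(T)+u\,{\rm diam}\,T].$$
The next lemma is the version for rotations of Schechtman's inequality [14], with the same proof.

**Lemma A.1.** *Let $F:\mathbf R^m\to\mathbf R$ be 1-Lipschitz, with mean $\bar F$ over the unit sphere, and let $T$ be a nonempty subset of this sphere. With probability at least $1-m^{-3}$,*
$$\sqrt m\,\sup_{t\in T}|F(Ut)-\bar F|\le O(1)\big[{\rm W}(T)+\sqrt{\ln m}\big].$$

*Proof.* For $t,t'\in T$, the vectors $a=(t+t')/2$ and $b=(t-t')/2$ are orthogonal. Given $Ua$, the vector $Ub$ is uniform on the sphere of radius $\|b\|_2$ in $(Ua)^\perp$. The difference $F(Ut)-F(Ut')=F(Ua+Ub)-F(Ua-Ub)$ is an odd 2-Lipschitz function of $Ub$. By Lévy's concentration inequality, $Z_t=\sqrt m[F(Ut)-\bar F]$ therefore satisfies the premise of the comparison theorem. Apply that theorem with $u=O(1)\sqrt{\ln m}$, and bound $|Z_t|$ at one fixed $t\in T$ by Lévy's inequality. $\square$

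If $F$ is also positively homogeneous and $\mathbf EF(g)\ge0$, then $\bar F=\mathbf EF(g)/\mathbf E\|g\|_2$, so that
$$\mathbf EF(g)\le\sqrt m\,\bar F\le2\mathbf EF(g).\tag{7}$$

For an integer $s\in[1,m]$, let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ entries of $z$ largest in magnitude. Put
$$\ell(s)=1+\ln(m/s),\qquad\psi(s)=\sqrt{s\,\ell(s)}.$$
The function $\psi$ is nondecreasing, with $\psi(s)\ge\sqrt{\ln m}$ and $\psi(s+1)\le\sqrt2\,\psi(s)$. The standard estimates for Gaussian order statistics give
$$c\,\psi(s)\le\mathbf E\|g\|_{(s)}\le O(1)\psi(s).\tag{8}$$
Separating the $s$ largest entries of $z$ from the others, we also get
$$y^Tz\le\big(\|y\|_2+s^{-1/2}\|y\|_1\big)\|z\|_{(s)}.\tag{9}$$
Hence $Y_s=\{y:\|y\|_2=1,\ \|y\|_1\le\sqrt s\}$ satisfies ${\rm W}(Y_s)\le O(1)\psi(s)$.

**1°. Choice of $s$.** The claim is trivial when $0\in V$. Otherwise we rescale $V$ so that its point $v_0$ nearest to the origin has $\|v_0\|_2=1$. Put $V_2=\{v\in V:\|v\|_2\le2\}$.

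Apply Lemma A.1 and (7) to the rotation $U^T$, with $F=\phi_{V_2}/2$ and $T=Y_s$. We get an absolute constant $C_1\ge1$ such that, for each fixed $s$, with probability at least $1-m^{-3}$,
$$\sqrt m\,\phi_{V_2}(U^Ty)\ge{\rm W}(V_2)-C_1\psi(s)\quad\forall y\in Y_s.\tag{10}$$
Let $s$ be the largest integer in $[1,m]$ with $C_1\psi(s)\le{\rm W}(V_2)$, and let $s=1$ if there is none. This choice is nonrandom. It ensures that
$${\rm W}(V_2)\le2C_1\psi(s).\tag{11}$$
Indeed, for $s<m$ we have ${\rm W}(V_2)<C_1\psi(s+1)$, and for $s=m$ we have ${\rm W}(V_2)\le2\sqrt m=2\psi(m)$.

**2°. Upper bound on the optimal value.** By Lemma A.1 with $T=\{v_0\}$, together with (7) and (8), we have $\sqrt m\|Uv_0\|_{(s)}\le O(1)\psi(s)$ with probability at least $1-m^{-3}$. Assume that this and (10) hold, and let $\|y\|_2=1$.

- If $\|y\|_1<\sqrt s$, then $s>1$, so the right-hand side of (10) is nonnegative. Therefore $\min_{v\in V_2}y^TUv=-\phi_{V_2}(-U^Ty)\le0$.
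- If $\|y\|_1\ge\sqrt s$, then (9) gives
$$\min_{v\in V_2}y^TUv\le y^TUv_0\le2s^{-1/2}\|y\|_1\|Uv_0\|_{(s)}\le O(1)\|y\|_1\sqrt{\ell(s)/m}.$$

By homogeneity in $y$ and the minimax theorem,
$$\min_{v\in V}\|Uv\|_\infty\le\min_{v\in V_2}\|Uv\|_\infty=\max_{\|y\|_1\le1}\min_{v\in V_2}y^TUv\le O(1)\sqrt{\ell(s)/m}.\tag{12}$$

**3°. Lower bound in all directions of $V$.** Let $T=\{v/\|v\|_2:v\in V\}$. Every $v\in V$ has $\|v\|_2\ge1$, so by convexity
$$(1-\|v\|_2^{-1})v_0+v/\|v\|_2\in V_2.$$
Together with (11), this yields ${\rm W}(T)\le{\rm W}(V_2)+\mathbf E|g^Tv_0|\le O(1)\psi(s)$.

Let $\kappa\ge2$ be an integer, and suppose first that $s\le m/\kappa^2$. Then $s'=\kappa s$ satisfies $\ell(s')\ge\ell(s)/2$, whence $\psi(s)\le\sqrt{2/\kappa}\,\psi(s')$. By Lemma A.1, (7) and (8), with probability at least $1-m^{-3}$,
$$\sqrt m\,\|Ut\|_{(s')}\ge c\,\psi(s')-O(1)\psi(s)\quad\forall t\in T.$$
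The constants here do not depend on $\kappa$. Fix $\kappa$ as an absolute constant so large that the right-hand side is at least $c\,\psi(s')/2$. Since $\|z\|_\infty\ge\|z\|_{(s')}/\sqrt{s'}$, we obtain
$$\|Uv\|_\infty\ge c\,\|v\|_2\sqrt{\ell(s)/m}\quad\forall v\in V.\tag{13}$$
If instead $s>m/\kappa^2$, then $\ell(s)\le1+2\ln\kappa$, and (13) follows from $\|Uv\|_\infty\ge\|v\|_2/\sqrt m$.

Relations (12) and (13) hold together with probability at least $1-3m^{-3}\ge1-m^{-2}$, and they imply (5). $\square$

### A.3 Proof of Proposition 3.2

Fix $x$ and condition on $\xi$. The convex compact set $V=\Theta^{1/2}(\omega-A\mathcal X)$ is independent of $U$ and contains $\sigma\Theta^{1/2}\xi$. The point $\widehat v=\Theta^{1/2}(\omega-A\widehat x)$ minimizes $\|U\cdot\|_\infty$ over $V$. The error $z=\widehat x-x\in2\mathcal X$ satisfies
$$\|\Theta^{1/2}Az\|_2\le\|\widehat v\|_2+\sigma\|\Theta^{1/2}\xi\|_2.\tag{14}$$

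By (6), the expectation of the right-hand side is at most $(C+2)\sigma\mathbf E\|\Theta^{1/2}\xi\|_2\le(C+2)\sigma\sqrt{{\rm Tr}\,\Theta}$. Lemma 2.1 then gives $\mathbf E\|Bz\|\le(C+4)\mathfrak r^*$, which proves (i).

For sub-Gaussian $\xi$, the inequality of [6] gives
$$\|\Theta^{1/2}\xi\|_2\le\big(1+\sqrt{2\ln(2/\epsilon)}\big)\sqrt{{\rm Tr}\,\Theta}$$
with probability at least $1-\epsilon/2$. By (5), $\|\widehat v\|_2\le C\sigma\|\Theta^{1/2}\xi\|_2$ with probability at least $1-m^{-2}\ge1-\epsilon/2$. Now (ii) follows from (14) and Lemma 2.1. $\square$

### A.4 Proof of Proposition 3.3

Let $r={\rm Risk}_{\mathcal P}[\widehat w]$. By Jensen's inequality, $\|G^TAu+w_0-Bu\|_2\le r$ for all $u\in\mathcal X$. Hence $\sigma\mathbf E\|G^T\xi\|_2\le2r$, and
$$\|B(\widehat x-x)\|_2\le2r+\|G^TA(\widehat x-x)\|_2.$$
Arguing as in Section A.3 with $G^T$ in place of $\Theta^{1/2}$, we bound the expectation of the last term by $2(C+2)r$. $\square$

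## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4.1(i)

Put $b=\max[1,\lfloor\log_5(M/m)\rfloor]$, so that $b\ge c\ln(2M/m)$. An $r$-dimensional subspace $E$, with orthoprojector $P_E$, contains a *net* of at most $5^r$ unit vectors $h$ such that $\|P_Ev\|_2\le2\max_h|h^Tv|$ for all $v$. For $r=1$, one vector suffices.

Both contrasts below are made of nets of at most $m$ subspaces of dimension at most $b$. They thus have at most $M$ columns, and can be padded with zeros. For any contrast, the error $z=\widehat x-x$ satisfies
$$\|H^TAz\|_\infty\le2\sigma\|H^T\xi\|_\infty.\tag{15}$$

**Finite variance noise.** Split the coordinates into $\lceil m/b\rceil$ blocks of size at most $b$. Let $H_0$ collect the nets of the corresponding coordinate subspaces, and set $H=\Theta^{1/2}H_0$. By (15),
$$\|\Theta^{1/2}Az\|_2\le2\sqrt{\lceil m/b\rceil}\,\|H^TAz\|_\infty\le4\sigma\sqrt{\lceil m/b\rceil}\,\|\Theta^{1/2}\xi\|_2.$$
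It remains to apply Lemma 2.1 and take expectations.

**Sub-Gaussian noise.** Let $\upsilon_1\ge\dots\ge\upsilon_m$ be the eigenvalues of $\Theta$. For $0\le k\le\log_2m$, put $b_k=\min[b,k+1]\le2^k$. Split the eigenvectors with indices in $[2^k,2^{k+1})$ into at most $2^{k+1}/b_k$ blocks of size at most $b_k$. The columns of $H$ are the nets of the spans of these blocks, those of level $k$ being divided by $\sqrt{k+1}$.

Since $\sum_k2^k\upsilon_{2^k}\le2\,{\rm Tr}\,\Theta$, for every $v$ we have
$$v^T\Theta v\le\sum_k\upsilon_{2^k}\frac{2^{k+1}}{b_k}\,4(k+1)\|H^Tv\|_\infty^2\le16\max\Big[1,\frac{\log_2(2m)}b\Big]\,{\rm Tr}\,\Theta\;\|H^Tv\|_\infty^2.$$
Level $k$ has at most $2^k5^{k+1}$ columns. Hence, for $t\ge3$,
$${\rm Prob}\{\|H^T\xi\|_\infty>t\}\le\sum_{k\ge0}\big(10e^{-t^2/2}\big)^{k+1}\le12e^{-t^2/2},$$
so that $\mathbf E\|H^T\xi\|_\infty\le O(1)$. By (15), Lemma 2.1 applies with $\theta=O(1)\Gamma_{\mathcal P_{\rm sg}}\|H^T\xi\|_\infty$, and the claim follows. $\square$

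### B.2 Proof of Lemma 4.1

Tile $\mathbf R^d$ by closed cubes of diameter $\delta/2$. Given $S$, let $S^+$ be the convex hull of the cubes which meet $S$. It contains $S$ and lies within distance $\delta/2$ of $S$. Only finitely many polytopes $S_1,\dots,S_J$ arise in this way, and all lie in the ball of radius $\rho+1$. Put
$$e_i=R\,[\cos(\pi i/J);\sin(\pi i/J)],\qquad \mathcal X={\rm Conv}\bigcup_{i\le J}\pm\big(S_i\times(e_i+\Delta)\big).$$
If $S^+=S_i$, we take $e=e_i$, and (a) is clear.

Let $[y;f]\in\mathcal X$ with $f\in e_i+\Delta$. Write this point as a convex combination of points of the $2J$ pieces. Let $\beta$ be the total weight of the pieces other than $S_i\times(e_i+\Delta)$. Taking the inner product of $f$ with $e_i/R$, we get
$$R-2\rho\le R+2\rho-\beta R\,[1-\cos(\pi/J)].$$
For large enough $R$ this forces $2\beta(\rho+1)\le\delta/2$. Then $y$ is within distance $\delta/2$ of $S_i$, which proves (b). $\square$

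### B.3 Proof of Proposition 4.1(ii)

Given a seminorm $p$ on $\mathbf R^d$, a *greedy basis* is an orthonormal basis $q_1,\dots,q_d$ in which each $q_i$ maximizes $p$ over the unit vectors orthogonal to $q_1,\dots,q_{i-1}$.

**Lemma B.1.** *Let $p(y)=\min_{f\in\mathbf R^2}\max_{j\le N}|a_j^Ty+b_j^Tf|$ on $\mathbf R^d$, where $N\ge d$ and the $b_j$ span $\mathbf R^2$. Let $q_1,\dots,q_d$ be a greedy basis, and let $k=\lceil d/2\rceil$. Then some unit vector $y_*$ satisfies*
$$p(y_*)\le24\,p(q_k)\sqrt{\ln(8N/d)/d}.$$

*Proof.* Reorder the indices so that $|\det[b_1,b_2]|$ is maximal among all pairs. By Cramer's rule, $b_j=\alpha_jb_1+\beta_jb_2$ with $|\alpha_j|,|\beta_j|\le1$. Put
$$\tilde a_j=a_j-\alpha_ja_1-\beta_ja_2,\qquad\tilde p(y)=\max_j|\tilde a_j^Ty|.$$
With $l_j=a_j^Ty+b_j^Tf$, we have $\tilde a_j^Ty=l_j-\alpha_jl_1-\beta_jl_2$ for every $f$. Hence $\tilde p\le3p$. Choosing $f$ with $l_1=l_2=0$ shows that $p\le\tilde p$.

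The rest is the argument of Gluskin [5]. The span $E$ of $q_k,\dots,q_d$ has dimension $r\ge d/2$. On $E$ we have $\tilde p\le a\|\cdot\|_2$, where $a=3p(q_k)$. Let $t=\sqrt{2\ln(4N/r)}$. Each slab $\{y\in E:|\tilde a_j^Ty|\le at\}$ has standard Gaussian measure at least $1-r/(2N)$ in $E$.

By Šidák's inequality [15], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Here this product is at least $(1-r/(2N))^N\ge2^{-r}$. The ball of radius $\sqrt r/4$ in $E$ has measure at most $(2\pi)^{-r/2}$ times its volume, which is at most $(\mathrm e/16)^{r/2}<2^{-r}$. So some $y\in E$ has $\|y\|_2>\sqrt r/4$ and $p(y)\le at$. Take $y_*=y/\|y\|_2$. $\square$

**1°. The signal set.** Let $\rho=c_0\Gamma_{\mathcal P}\sqrt m$, where the absolute constant $c_0\in(0,1]$ is specified in 3°. If $\rho<320\sqrt m$, then $\Gamma_{\mathcal P}\le O(1)$. In this case we take $\mathcal X=[-1,1]^m$, on which every estimate has Gaussian risk at least $c\sqrt m$.

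Assume from now on that $\rho\ge320\sqrt m$. In particular, $\Gamma_{\mathcal P}>1$ and $m\ge5$. Let $d=m-2$, and let $\mathcal X$ be given by Lemma 4.1 with this $\rho$ and $\delta=1/32$. Write $\xi=[\xi';\xi'']\in\mathbf R^d\times\mathbf R^2$, and fix $H\in\mathbf R^{m\times M}$.

Suppose that ${\rm Rank}\,H\le2$. Then $H^T[y;0]=0$ for some unit $y\in\mathbf R^d$. Apply Lemma 4.1 to the ball $S$ of radius $\rho$, and take $x=[0;e]$ and Gaussian noise. With probability at least $0.99$ we have $\|\xi\|_2\le\rho/16$. Then $\omega+[\rho y/2;0]\in\mathcal X$ is a minimizer in (2), at distance at least $7\rho/16$ from $x$. It thus remains to treat the case ${\rm Rank}\,H\ge3$.

**2°. A seminorm adapted to $H$.** For $\tau>0$ and $y\in\mathbf R^d$, put
$$p_\tau(y)=\min_{f\in\mathbf R^2}\max\big[\tau^{-1}\|H^T[y;f]\|_\infty,\ \rho^{-1}\|f\|_\infty\big].$$
We measure the size of a seminorm $p$ on $\mathbf R^d$ by
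$$\mathcal M(p)=\begin{cases}\mathbf E\,p(g),\quad g\sim\mathcal N(0,I_d),&\mathcal P=\mathcal P_{\rm sg},\\[2pt] \max\big\{\sqrt j\,\min_{i\le j}p(u_i):\ j\le d,\ u_1,\dots,u_j\text{ orthonormal}\big\},&\mathcal P=\mathcal P_2.\end{cases}$$
In both cases $\mathcal M$ is monotone and positively homogeneous. For orthonormal $u_1,\dots,u_j$, Jensen's inequality over the signs of the $g^Tu_i$ gives
$$\mathbf E\,p(g)\ge\mathbf E\max_{i\le j}|g^Tu_i|\,p(u_i).\tag{16}$$
Hence, in both cases, $p(y)\le\sqrt{\pi/2}\,\mathcal M(p)\|y\|_2$.

For $\tau'\ge\tau$ we have $p_{\tau'}\le p_\tau\le(\tau'/\tau)p_{\tau'}$, so $\mathcal M(p_\tau)$ is continuous in $\tau$. Taking $f=0$ shows that it tends to 0 as $\tau\to\infty$. Since $\dim{\rm Ker}\,H^T<d$, some $y$ satisfies $\min_f\|H^T[y;f]\|_\infty>0$, so $\mathcal M(p_\tau)\to\infty$ as $\tau\to0$. We fix $\tau$ with $\mathcal M(p_\tau)=1$ and write $p=p_\tau$. Note that $p\le2\|\cdot\|_2$.

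**3°. A direction which the contrast hardly sees.** Lemma B.1 applies to $p$ with $N=M+2$, and $\ln(8N/d)\le O(1)\ln(2M/m)$. The values $p(q_i)$ are nonincreasing. For $\mathcal P_{\rm sg}$, (16) therefore gives $p(q_k)\le O(1)/\sqrt{\ln m}$. For $\mathcal P_2$, the definition of $\mathcal M$ gives $p(q_k)\le k^{-1/2}$. In both cases we get a unit vector $y_*$ with
$$p(y_*)\le\frac{O(1)}{\Gamma_{\mathcal P}\sqrt m}.$$
The constant here does not depend on $H$ or $\rho$. We choose $c_0$ so that the right-hand side is at most $1/\rho$.

Put $z_*=\rho y_*/8$. Then $p(z_*)\le1/8$, so there is $f_*$ with
$$\|H^T[z_*;f_*]\|_\infty\le\tau/8,\qquad\|f_*\|_\infty\le\rho/8.\tag{17}$$

**4°. The noise.** We claim that, for a suitable $P\in\mathcal P$, the event
$$\mathcal E=\{1/2\le p(\xi')\le20,\ \ \|\xi\|_2\le\rho/16\}$$
has probability at least $0.07$. Recall that $\rho/16\ge20\sqrt m$.

- For $\mathcal P_{\rm sg}$, take $P=\mathcal N(0,I_m)$. Then $\mathbf Ep(\xi')=1$, and $\mathbf Ep^2(\xi')\le1+\pi/2<3$ by the Gaussian Poincaré inequality. The Paley–Zygmund and Markov inequalities give ${\rm Prob}(\mathcal E)\ge\frac1{12}-\frac3{400}-\frac1{400}>0.07$.
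- For $\mathcal P_2$, let $u_1,\dots,u_j$ attain the maximum defining $\mathcal M(p)$, so that $p(u_i)\ge j^{-1/2}$. Let $\xi''=0$, and let $\xi'$ be uniform on the $2j$ points $\pm u_i/p(u_i)$. This distribution belongs to $\mathcal P_2$. Moreover, $p(\xi')=1$ and $\|\xi\|_2\le\sqrt m$ always, so ${\rm Prob}(\mathcal E)=1$.

**5°. The signal.** Let
$$Q=\{y\in\mathbf R^d:\ p(y)\le20,\ \|y\|_2\le\rho/16\},\qquad S=\{t(z_*+y):\ 0\le t\le1,\ y\in Q\}.$$
The set $S$ is convex and compact, contains 0, and lies in the ball of radius $\rho$. For $y\in Q$ we have $\|z_*+y\|_2\ge\rho/16$ and $p(z_*+y)\le21$. Therefore
$$p(z)\le336\,\|z\|_2/\rho\quad\forall z\in S.\tag{18}$$
Let $e$ be the point which Lemma 4.1 associates with $S$, and let $x=[0;e]\in\mathcal X$.

Suppose that $\mathcal E$ occurs. By (a), the point
$$\omega+[z_*;f_*]=[z_*+\xi';\ e+\xi''+f_*]$$
belongs to $\mathcal X$. By (17), the optimal value in (2) is then at most $\tau/8$.

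Assume that some minimizer $\widehat x=x+[z;f]$ has $\|[z;f]\|_2\le10^{-4}\rho$. Its residual $[\xi'-z;\xi''-f]$ satisfies
$$\|H^T[\xi'-z;\xi''-f]\|_\infty\le\tau/8,\qquad\|\xi''-f\|_\infty\le\rho/8,$$
so that $p(\xi'-z)\le1/8$. By (b), $z$ is within distance $\delta$ of $S$. Using (18), $p\le2\|\cdot\|_2$ and $\rho\ge336$, we get
$$p(z)\le336\,(10^{-4}\rho+\delta)/\rho+2\delta\le\tfrac1{16}+3\delta=\tfrac5{32}.$$
Thus $p(\xi')\le9/32$, which is impossible on $\mathcal E$.

Consequently, on $\mathcal E$ every minimizer in (2) is at distance more than $10^{-4}\rho$ from $x$. The risk is therefore at least $7\cdot10^{-6}c_0\,\Gamma_{\mathcal P}\sqrt m$. $\square$
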